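# A MONOTONE MULTILEVEL SOLVER FASTER THAN RELAXATION FOR UNIFORMLY ELLIPTIC M-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## §0. Introduction

Zou [1] inserted a step parameter into Brandt's FAS [2] so that the iterates for an M-function remain subsolutions or supersolutions. His convergence proof needs neither convexity nor differentiability, but the speed of the method was shown only by experiments. This leaves the question whether, for such nonlinearities, any method is provably faster than plain relaxation.

In this paper we give such a method for uniformly elliptic difference schemes. We assume a fixed stencil, a bounded ellipticity ratio, Lipschitz lower-order terms of the proper sign, and an exterior condition on the domain which every Lipschitz domain satisfies. The equation may be nonconvex and nonsmooth, and it may change arbitrarily from one grid point to the next. On a grid with $N=h^{-d}$ points, relaxation reduces the error by a factor $\varepsilon$ with work $O(N^{1+2/d}\log(N/\varepsilon))$. Our method is deterministic, and it encloses the solution between a subsolution and a supersolution with work

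$$N^{1+\frac{2}{d+1}+o(1)}\log(2/\varepsilon).$$

Work here includes both arithmetic operations and evaluations of single equations. In three dimensions the exponent falls from $5/3$ to $3/2$. The limiting exponent does not depend on the ellipticity ratio.

The bound for relaxation is the best we know of for this class, which contains the schemes of Kuo and Trudinger [3] for the Isaacs equations of stochastic differential games. Multigrid methods for Bellman and Isaacs equations were developed in [4], [5], [6], without a worst-case bound of this kind. Much faster solvers exist under further assumptions: for linear equations [7], and under the Cordes condition [8], which holds for instance for five-point schemes on a square. In three dimensions the Sobolev estimates behind the Cordes theory fail in general [9]. The bound of [10] for sparse problems needs convexity and counts only evaluations. General algorithms for maximum-norm contractions [11] and stochastic games [12] have polynomial bounds, but these do not improve on relaxation here.

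Our smoother is the overlapping Schwarz method in its restricted form [13], [14]. The new part is the coarse correction. All earlier local solutions are stored. They are then tilted and raised by affine functions as far as the comparison principle allows, and their maximum is taken. Lower bounds built from stored information go back to cutting planes [15] and max-plus methods [16]. For the analysis we touch the error from above by planes, as in the parabolic Aleksandrov–Bakel'man argument [17]. Harnack's inequality shows that, because of the memory, a cell can on average contain a significant point of contact only a polylogarithmic number of times.

The result is asymptotic, with large constants, and we report no experiments. We do not claim that the exponent is optimal. Obstacle problems are not covered.

## §1. Problem and Algorithm

Let $d\geqslant2$, $n\geqslant3$, $h=1/n$, $N=n^d$ and $\Omega\subset\{1,\dots,n\}^d$. The lattice point $x$ stands for $hx$. Let $\Sigma=-\Sigma$ be a finite set of nonzero lattice vectors containing the $2d$ unit vectors. Consider the system

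$$Lu(x)=0\quad(x\in\Omega),\qquad u\ \text{given outside }\Omega, \tag{1}$$

where $Lu(x)$ is a function of $x$, $u(x)$ and $u(x+z)$, $z\in\Sigma$. Any right-hand side is included in $L$.

Fix $K\geqslant1$. We call a linear operator

$$Aw(x)=\sum_{z\in\Sigma}a_z(x)\big(w(x)-w(x+z)\big)+a_0(x)w(x)$$

*admissible* if

$$0\leqslant a_z\leqslant K,\quad a_z\geqslant1\ \text{for unit vectors }z,\quad |a_z-a_{-z}|\leqslant Kh,\quad 0\leqslant a_0\leqslant Kh^2. \tag{2}$$

Our assumptions are the following.

**(H1)** For any grid functions $u,v$ there is an admissible $A$ with $Lu-Lv=A(u-v)$ on $\Omega$.

**(H2)** For every lattice point $y\notin\Omega$ and every integer $r\geqslant1$, some lattice cube of side $r$ within distance $Kr$ of $y$ is disjoint from $\Omega$.

All constants, including the generic positive constants $C$ and $c$, depend only on $d$, $\Sigma$ and $K$. Unmarked norms are maximum norms.

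A *subdomain of size* $m\leqslant n$ is an intersection $Q$ of $\Omega$ with finitely many lattice cubes, one of which has side at most $m$. It again satisfies (H2). It also has a barrier $\psi$, positive on $Q$ and zero outside, such that

$$cm^2\leqslant\psi\leqslant Cm^2,\qquad A\psi\geqslant1\quad\text{on }Q\ \text{for all admissible }A. \tag{3}$$

Indeed, suppose $0\leqslant x_1\leqslant m$ on $Q$, let $R=\max_{z\in\Sigma}|z|$, and put $\chi=\exp(\mu x_1/m)$. By (2),

$$\sum_z a_z\big(\chi(x+z)-\chi(x)\big)\geqslant\Big(\frac{\mu^2}{2m^2}-\frac{C\mu}{mn}\Big)\chi(x)\geqslant m^{-2}$$

for a large constant $\mu$. So we may take $\psi=m^2(\exp(\mu(R+1))-\chi)$ on $Q$.

By (3), admissible operators obey the maximum principle. Hence $L$ obeys the comparison principle and is a continuous M-function. The relaxation

$$u\leftarrow u-\tau Lu\ \text{ on }Q,\qquad \tau=\frac1{K(|\Sigma|+1)}, \tag{4}$$

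contracts the norm $\max_Q|w|/\psi$ by the factor $1-c/m^2$. Therefore the equations on $Q$, with given values outside $Q$, have a unique solution. We denote it by $u^*$.

Now we describe the two-level algorithm on a subdomain $Q$ of size $m$. For an integer $\ell\geqslant2R$, divide the lattice into the *cells*

$$\omega_j=\ell j+\{0,\dots,\ell-1\}^d,\qquad j\in\mathbb Z^d.$$

Enlarge $\omega_j$ by $\lfloor\ell/2\rfloor$ on every side and intersect with $Q$. This gives the *block* $B_j$, a subdomain of size $2\ell$. Its boundary $\partial B_j=(B_j+\Sigma)\setminus B_j$ lies in the $3^d$ cells $\omega_i$ with $|i-j|\leqslant1$.

The smoother $S$ is defined as follows. For each $j$, solve the equations on $B_j$ with the values of $u$ outside $B_j$, and let $Su$ equal this solution on $\omega_j\cap Q$. Outside $Q$ put $Su=u$. Then $S$ is isotone and $Su^*=u^*$.

Let $E>0$ be a bound for the current error, and let $\beta$, $C_0$ be constants to be fixed in §2. Set

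$$\sigma=\frac{2d}{d+1},\quad k=m^{1/(3d+8)},\quad \ell=\lceil m/k\rceil,\quad \eta=\frac{\beta E}{k^2},\quad T=\lceil C_0k^\sigma\log k\rceil,$$

$$G=\{p\in(\eta/\ell)\mathbb Z^d:\ |p|\leqslant E/m\}.$$

**Algorithm 1.**

Start with $u_0$, equal to $u^*$ outside $Q$, such that

$$u_0\leqslant Su_0,\qquad 0\leqslant u^*-u_0\leqslant E. \tag{5}$$

For $t=0,1,\dots,T-1$ perform the following cycle.

Step 1. Smoothing:

——Compute $v_t$ with $Su_t-\eta\leqslant v_t\leqslant Su_t$ on $Q$.

——Store the pair $(u_t,v_t)$.

Step 2. Coarse correction:

——For a grid function $w$ define

$$\begin{aligned}b_{jsp}(w)&=\min_{y\in\partial B_j}\big(w(y)-u_s(y)-p\cdot y\big),\\ M_tw(x)&=\max_{0\leqslant s\leqslant t,\ p\in G}\big(v_s(x)+p\cdot x+b_{jsp}(w)\big)-\eta,\qquad x\in\omega_j\cap Q.\end{aligned} \tag{6}$$

——Starting from $w=u_t$, replace $w$ by $\max(w,M_tw)$ on $Q$. Do this at least once, and repeat until $M_tw\leqslant w+\eta$ on $Q$.

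——Set $u_{t+1}=w$.

**Remark 1.** The numbers $b_{jsp}$ are the coarse unknowns. Like the parameter $d_k$ of [1], they limit the correction so that it does not pass the solution. Step 2 uses no coarse operator and never evaluates $L$.

## §2. Convergence of Algorithm 1

First we collect the linear estimates. Choose an admissible operator $A$ for each block. For a grid function $f$, solve $Aw=0$ on $B_j$ with $w=f$ outside $B_j$, and put $Pf=w$ on $\omega_j\cap Q$. We call any such $P$ a *block kernel*. It is linear and positive, and $P1\leqslant1$. By (H1), for any $u,v$ there is a block kernel with

$$Su-Sv=P(u-v)\quad\text{on }Q. \tag{7}$$

Call $j$ *interior* if $\omega_i\subset Q$ whenever $|i-j|\leqslant1$. Call $j$, $j'$ *adjacent* if $|j-j'|_1=1$.

We use one external result, the discrete Harnack and Hölder estimates of Kuo and Trudinger [18], in the following form. There are constants $C$, $\alpha>0$, $s_0$ with this property. If $A$ is admissible, $w\geqslant0$, and $Aw=0$ on a lattice cube of side $s\in[s_0,2n]$, then

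$$|w(x)-w(x')|\leqslant C\big(|x-x'|/s\big)^\alpha w(x') \tag{8}$$

for all $x,x'$ at distance at least $s/40$ from the complement of the cube.

**Lemma 1.** *There are constants $H\geqslant1$, $\gamma\in(0,1)$ and $\ell_0$ such that the following holds for $\ell_0\leqslant\ell\leqslant n$, every block kernel $P$, and every $f$ which is nonnegative on $\partial B_j$.*

*(a) If $j$ is interior, then $Pf$ belongs to the class $\mathcal H_j$ of nonnegative functions $\phi$ on $\omega_j$ satisfying*

$$\phi(x)\leqslant\big(1+H(|x-x'|/\ell)^\alpha\big)\phi(x'),\qquad x,x'\in\omega_j.$$

*(b) If $j'$ is adjacent to $j$, and $f\geqslant\mu\geqslant0$ at all points of $\partial B_j$ which lie in $\omega_{j'}$ or outside $Q$, then $Pf\geqslant\gamma\mu$ on $\omega_j\cap Q$.*

*Proof.* Part (a) is (8). For (b), let $B$ be the enlarged cube before its intersection with $Q$, and extend $A$ admissibly to $B$. Let $w$ solve $Aw=0$ on $B$, with outside values $1$ in $\omega_{j'}$ and $0$ elsewhere.

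One face of $B$ crosses $\omega_{j'}$. Take $y$ outside $B$, on the normal through the center of this face, at distance $\ell/16$ from it. Put

$$\varphi(x)=\exp(-\nu|x-y|_2^2/\ell^2)-\exp(-\nu/16).$$

Then $\varphi\leqslant1$, and $\varphi>0$ only in the ball of radius $\ell/4$ about $y$, which lies in $\omega_{j'}$. On $B$ we have $|x-y|_2\geqslant\ell/20$. So Taylor's formula and (2) give

$$-A\varphi\geqslant\ell^{-2}\exp(-\nu|x-y|_2^2/\ell^2)\big(c\nu^2-C\nu-C-C(\nu)/\ell\big)\geqslant0$$

if first $\nu$ and then $\ell_0$ are large. Hence $w\geqslant\varphi$, and so $w\geqslant c$ at a point of depth about $\ell/8$ inside $B$. By (8), $w\geqslant\gamma$ on $\omega_j$.

Finally, $f\geqslant\mu w$ on $\partial B_j$. Thus $Pf\geqslant\mu Pw=\mu w\geqslant\gamma\mu$ on $\omega_j\cap Q$. ∎

The class $\mathcal H_j$ is closed under finite minima, and its members satisfy $\max\phi\leqslant2H\min\phi$.

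The main result of this section is

**Theorem 1.** *Assume (H1) and (H2). There are positive constants $\beta$, $C_0$, $m_0$ and $\kappa\leqslant1$ with the following property. If $m_0\leqslant m\leqslant\kappa n$ and (5) holds, then Algorithm 1 gives*

$$u_0\leqslant u_1\leqslant\cdots\leqslant u_T\leqslant Su_T\leqslant u^*,\qquad u^*-u_T\leqslant\tfrac34E.$$

*All executions of Step 2 together take at most $Cm^{d+1}$ operations.*

The operator $u\mapsto L(Eu)/E$ also satisfies (H1), so we assume $E=1$. The constant $\beta$ will depend only on $H$ and $d$. Then $\kappa$ and $C_0$ are chosen, and finally $m_0$. In particular we may assume that $k$ and $\ell$ are large, and that $4k\leqslant T\leqslant k^2$.

Let $\hat Q$ be the cube of side $3m$ concentric with a cube of side $m$ containing $Q$. If $l$ is affine and $|l|\leqslant4d$ on $\hat Q$, then $|Al|\leqslant C/(mn)$ on $Q$ by (2). The barrier (3) on the blocks gives $|Pl-l|\leqslant C\ell^2/(mn)\leqslant C\kappa/k^2$. We fix $\kappa$ so small that

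$$|Pl-l|\leqslant\eta\quad\text{on }Q \tag{9}$$

for all such $l$ and all block kernels.

Write $e_t=u^*-u_t$ for the error and $r_t=Su_t-u_t$ for the defect.

**Lemma 2.** *Step 2 terminates, with the cost stated in Theorem 1. For $1\leqslant t\leqslant T$ we have on $Q$*

$$u_{t-1}\leqslant u_t\leqslant Su_t\leqslant u^*,\qquad u_t\geqslant Su_{t-1}-2\eta,\qquad M_{t-1}u_t\leqslant u_t+\eta. \tag{10}$$

*On each interior cell $\omega_j$, the defect $r_t$ differs by at most $4\eta$ from a member of $\mathcal H_j$.*

*Proof.* Suppose that $w$ and the stored $u_s$ lie between $u_0$ and $u^*$. Fix $j,s,p$, and put $l(x)=p\cdot x+b_{jsp}(w)$ and $f=w-u_s-l$. Then $|l|\leqslant1+3d$ on $\hat Q$, and $f\geqslant0$ on $\partial B_j$. With the kernel (7) for $w$ and $u_s$, we have on $\omega_j\cap Q$

$$Sw-(v_s+l-\eta)=Pf+(Pl-l+\eta)+(Su_s-v_s).$$

By (9), the last two terms add up to a number in $[0,3\eta]$. Take the minimum over $s$ and $p$, and let $\phi$ be the minimum of the functions $Pf$. This gives

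$$0\leqslant\phi\leqslant Sw-M_tw\leqslant\phi+3\eta. \tag{11}$$

If $j$ is interior, then $\phi\in\mathcal H_j$ by Lemma 1(a).

If $w\leqslant Sw\leqslant u^*$, then by (11) the function $w'=\max(w,M_tw)$ satisfies $w\leqslant w'\leqslant Sw\leqslant Sw'\leqslant u^*$. By induction from (5), this ordering holds throughout the algorithm.

The choice $s=t$, $p=0$ in (6) gives $M_tu_t\geqslant Su_t-2\eta\geqslant u_t-2\eta$. Since $M_t$ is isotone, every $w$ produced in cycle $t$ satisfies

$$Su_t-2\eta\leqslant w\leqslant M_tw+2\eta.$$

Together with the stopping rule and (11), this proves (10) and the assertion on the defect, provided that Step 2 terminates.

During a cycle each $b_{jsp}(w)$ is nondecreasing and increases by at most $1$ in total. If none of them increases by more than $\eta$ when $w$ is replaced by $w'$, then $M_tw'\leqslant M_tw+\eta\leqslant w'+\eta$, and Step 2 stops. At most $(2k)^d$ cells meet $Q$, and $|G|\leqslant Ck^d$, $T\leqslant k^2$. So a cycle has at most $Ck^{2d+2}/\eta\leqslant Ck^{2d+4}$ replacements. Each costs at most $Ck^{d+2}m^d$ operations. The total for $T$ cycles is at most $Ck^{3d+8}m^d=Cm^{d+1}$. ∎

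For the rest of the section suppose, contrary to Theorem 1, that $\max e_T>3/4$. Then $3/4<\max e_t\leqslant1$ for all $t\leqslant T$. Let

$$\Pi=\{p\in\mathbb R^d:\ |p|\leqslant1/(12dm)\}.$$

For $p\in\Pi$ let $\lambda_t^p$ be the lowest affine function of slope $p$ lying above $e_t$ on $Q$. Put

$$g_t^p=\lambda_t^p-e_t,\qquad \Delta_t(p)=\lambda_{t-1}^p-\lambda_t^p.$$

A zero of $g_t^p$ in $Q$ is a *contact point*. There is at least one for every $t$ and $p$.

The oscillation of $p\cdot x$ on $\hat Q$ is at most $1/4$, so $1/2\leqslant\lambda_t^p\leqslant5/4$ there. Thus $g_t^p\geqslant0$ on $Q$, and $g_t^p\geqslant1/2$ on $\hat Q\setminus Q$. The $\Delta_t(p)$ are nonnegative numbers with $\sum_t\Delta_t(p)\leqslant1$.

Let $P_t$ be a block kernel with $u^*-Su_t=P_te_t$. Then $g_t^p+r_t=\lambda_t^p-P_te_t$. From (9) and (10) we obtain, on $Q$,

$$|g_t^p+r_t-P_tg_t^p|\leqslant\eta, \tag{12}$$

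$$g_{t-1}^p+r_{t-1}\leqslant g_t^p+\Delta_t(p)+2\eta. \tag{13}$$

**Lemma 3.** *Let $j$ be interior, $0\leqslant t\leqslant T$ and $\delta\geqslant\eta$. The set of $p\in\Pi$ for which $g_t^p+r_t\leqslant\delta$ at some point of $\omega_j$ has volume at most $(20H\delta/\ell)^d$.*

*Proof.* For such $p$, (12) gives $P_tg_t^p\leqslant2\delta$ at that point. By Lemma 1(a), $P_tg_t^p\leqslant4H\delta$ on all of $\omega_j$. So $0\leqslant g_t^p+r_t\leqslant5H\delta$ on $\omega_j$.

For two such slopes $p,p'$ it follows that $|\lambda_t^p-\lambda_t^{p'}|\leqslant5H\delta$ on $\omega_j$. Therefore $|p-p'|\leqslant10H\delta/(\ell-1)\leqslant20H\delta/\ell$. ∎

Now set

$$\delta_0=50d\,\eta,\qquad \Lambda=8H\gamma^{-4},\qquad J=\Big\lceil\frac{\log(1/\delta_0)}{\log\Lambda}\Big\rceil.$$

Then $J\leqslant C\log k$ and $\gamma^J\geqslant\gamma\delta_0^{1/4}\geqslant ck^{-1/2}$. Call the cell $\omega_j$ *deep* if every $i$ with $|i-j|_1\leqslant J+d$ is interior.

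**Lemma 4.** *For each $p\in\Pi$ there are at most $k$ times $t\in\{1,\dots,T\}$ at which a contact point lies in a cell that is not deep.*

*Proof.* Let $\omega_{j_0}$ be such a cell at time $t$. There is a point outside $Q$ within distance $(J+d+2)\ell$ of it. By (H2) with $r=2\ell$, a whole cell near that point is disjoint from $Q$. So there is a chain of successively adjacent indices $j_0,\dots,j_I$, with $I\leqslant I_0:=J+C$, in which $\omega_{j_I}$ is the first cell disjoint from $Q$. All these cells lie in $\hat Q$.

Suppose $t\geqslant I_0$, and put

$$\mu_i=\min\Big(\frac12,\ \min_{\omega_{j_i}}g_{t-i}^p\Big).$$

Then $\mu_0=0$ and $\mu_I=1/2$. By (12), (13) and Lemma 1(b), for $i<I$ we have on $\omega_{j_i}\cap Q$

$$g_{t-i}^p+\Delta_{t-i}(p)+3\eta\geqslant P_{t-i-1}\,g_{t-i-1}^p\geqslant\gamma\mu_{i+1}.$$

Since $g_{t-i}^p\geqslant1/2$ on the rest of the cell, $\mu_i\geqslant\gamma\mu_{i+1}-\Delta_{t-i}(p)-3\eta$. Iterating this inequality, we get for large $k$

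$$\sum_{0\leqslant i<I_0}\Delta_{t-i}(p)\geqslant\tfrac12\gamma^{I_0}-3I_0\eta\geqslant ck^{-1/2}.$$

Each $\Delta_s(p)$ occurs in at most $I_0$ of these sums, and $\sum_s\Delta_s(p)\leqslant1$. So the number of times in question is at most $I_0+CI_0k^{1/2}\leqslant k$. ∎

The next lemma is the one place where the older stored pairs are used. Call $(t,j)$, $1\leqslant t\leqslant T$, an *active pair* if $\omega_j$ is deep and, for some $p\in\Pi$, contains a contact point $x$ at time $t$ with $r_t(x)>\delta_0$.

**Lemma 5.** *There are at most $Ck^d(\log k)^{d+1}$ active pairs, where $C$ does not depend on $C_0$.*

*Proof.* We first find, near each active pair, a cell whose defect is comparable with the local size of $g_t^p$. Then we show that no cell can occur in this way often.

Let $(t,j)$ be active with slope $p$, and write $g=g_t^p$. For the cells meeting $Q$ put

$$\rho_i=\max\Big(\delta_0,\ \max_{\omega_i\cap Q}r_t\Big)\in[\delta_0,1],\qquad \theta_i=\max_{\omega_i\cap Q}P_tg.$$

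By (12) at the contact point and Lemma 1(a), $\theta_j\leqslant4H\rho_j\leqslant\Lambda\rho_j$.

If $i$, $i'$ are adjacent and interior, the same two facts give $g\geqslant\theta_{i'}/(2H)-2\rho_{i'}$ on $\omega_{i'}$. Since $\partial B_i\subset Q$, Lemma 1(b) yields $\theta_i\geqslant\gamma\big(\theta_{i'}/(2H)-2\rho_{i'}\big)$. Hence

$$\theta_{i'}\leqslant\frac\Lambda2(\theta_i+\rho_{i'}). \tag{14}$$

Let $j^*$ maximize $\rho_i\Lambda^{-|i-j|_1}$, and let $\bar\rho$ be the maximum. Since $\bar\rho\geqslant\rho_j>\delta_0$, we have $|j^*-j|_1\leqslant J$ and

$$\rho:=\rho_{j^*}=\max_{\omega_{j^*}}r_t>\delta_0.$$

By definition $\rho_i\leqslant\bar\rho\Lambda^{|i-j|_1}$. Applying (14) along shortest lattice paths from $j$, we find by induction that

$$\theta_i\leqslant\bar\rho\,\Lambda^{|i-j|_1+1}\qquad\text{for }|i-j|_1\leqslant J+d.$$

All cells on these paths are interior, because $\omega_j$ is deep. In particular $\rho_i,\theta_i\leqslant\Lambda^{d+1}\rho$ whenever $|i-j^*|\leqslant1$.

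Let $U$ be the union of these $3^d$ cells. By (12) and Lemma 2, there is a function $\tilde g$ on $U$ such that

$$|g-\tilde g|\leqslant5\eta, \tag{15}$$

and such that, on each cell $\omega_i\subset U$, $\tilde g$ is the difference of two members of $\mathcal H_i$ bounded by $2\Lambda^{d+1}\rho$.

For every pair $(t,j^*)$ arising in this way, fix one such $p$ and $\tilde g$. Let $q$ be the integer with $2^{-q}<\rho\leqslant2^{1-q}$. It takes at most $C\log k$ values. On each cell of $U$, the function $2^q\tilde g$ is bounded by $C$ and is Hölder continuous in $x/\ell$ with constant $C$. Divide each cell into a bounded number of small boxes, and round the value of $2^q\tilde g$ at one fixed point of each box. This sorts the pairs with given $j^*$ and $q$ into at most $C$ classes, in such a way that two functions $\tilde g$ of the same class differ by at most $2^{-q}/4$ on $U$.

We claim that no class contains two times $s<t$. Suppose one does, and let $p_s,p_t$ be the slopes. Put

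$$l=\lambda_s^{p_s}-\lambda_t^{p_t},\qquad \zeta=2^{-q}/4+10\eta.$$

Since $u_t-u_s=e_s-e_t=l+g_t^{p_t}-g_s^{p_s}$, (15) gives

$$|u_t-u_s-l|\leqslant\zeta\quad\text{on }U.$$

Choose $p\in G$ with $|p-(p_s-p_t)|\leqslant\eta/\ell$. For $x\in\omega_{j^*}$ and $y\in\partial B_{j^*}\subset U$ we have $|x-y|\leqslant2\ell$, and so

$$u_t(y)-u_s(y)+p\cdot(x-y)\geqslant l(x)-\zeta-2d\eta\geqslant u_t(x)-u_s(x)-2\zeta-2d\eta.$$

The pair $(u_s,v_s)$ enters the definition of $M_{t-1}$, and $v_s\geqslant u_s+r_s-\eta$. Thus (6) and (10) give

$$u_t(x)+\eta\geqslant M_{t-1}u_t(x)\geqslant u_t(x)+r_s(x)-2\zeta-(2d+2)\eta.$$

Take $x$ where $r_s$ attains its maximum $\rho$ on $\omega_{j^*}$. As $2^{-q}<\rho$, we obtain $\rho\leqslant\rho/2+(2d+23)\eta$. Hence $\rho\leqslant(4d+46)\eta\leqslant\delta_0$, which contradicts $\rho>\delta_0$. This proves the claim.

So there are at most $Ck^d\log k$ pairs $(t,j^*)$. Each comes from at most $(2J+1)^d$ active pairs, and the lemma follows. ∎

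*Proof of Theorem 1.* By Lemma 2, it remains to contradict $\max e_T>3/4$. Give $\{1,\dots,T\}\times\Pi$ the product of counting measure and normalized volume. Its total mass is $T$. The volume of $\Pi$ is $(6dm)^{-d}\geqslant(6dk\ell)^{-d}$. Every $(t,p)$ falls under at least one of the following cases.

(i) *A contact point lies in a cell that is not deep.* By Lemma 4 this case has mass at most $k\leqslant T/4$.

(ii) *$\Delta_t(p)>4/T$.* Since $\sum_t\Delta_t(p)\leqslant1$, this case has mass at most $T/4$.

(iii) *A contact point $x$ lies in a deep cell, and $r_t(x)\leqslant\delta_0$.* By Lemma 3 this case has mass at most

$$T(2k)^d(20H\delta_0/\ell)^d(6dk\ell)^d=T(12000Hd^2\beta)^d.$$

We fix $\beta$ so that this is at most $T/4$.

(iv) *A contact point lies in $\omega_j$ with $(t,j)$ active, and $\Delta_t(p)\leqslant4/T$.* At this point (13) gives $g_{t-1}^p+r_{t-1}\leqslant4/T+2\eta\leqslant6/T$. By Lemma 3 at time $t-1$ and Lemma 5, this case has mass at most

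$$Ck^d(\log k)^{d+1}\Big(\frac{120H}{T\ell}\Big)^d(6dk\ell)^d\leqslant\frac{Ck^{2d}(\log k)^{d+1}}{T^d}.$$

The last case must have mass at least $T/4$. Hence $T\leqslant Ck^\sigma\log k$, with $C$ independent of $C_0$. This is impossible if $C_0$ is large, and Theorem 1 is proved. ∎

**Remark 2.** If Lemma 5 is replaced by the trivial bound $CTk^d$, the same count gives $T\leqslant Ck^2$. This is the usual rate of the Schwarz method without a coarse correction. The whole gain comes from the memory.

## §3. Algorithm and Complexity in the Multilevel Case

In this section the block problems of Step 1 are solved recursively. Let $C_1=K(2|\Sigma|+1)$. If $u=u^*$ outside $Q$ and $\|u-u^*\|\leqslant E$, then $|Lu|\leqslant C_1E$ on $Q$ by (H1). So (3) gives

$$L(u-C_1E\psi)\leqslant0\leqslant L(u+C_1E\psi)\quad\text{on }Q. \tag{16}$$

**Algorithm 2.**

Start with a subdomain $Q$ of size $m\leqslant\kappa n$, a function $u$ with the prescribed values outside $Q$, a bound $E\geqslant\|u-u^*\|$, and $\varepsilon\in(0,1)$. The result has error at most $\varepsilon E$.

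If $m<m_0$, perform $C\log(2/\varepsilon)$ steps of (4). Otherwise proceed as follows.

Step 1. Replace $u$ by $u-C_1E\psi$, and put $E'=E+C_1E\|\psi\|$.

Step 2. While $E'>\varepsilon E$, apply Algorithm 1 to $u$ with the bound $E'$, and then replace $u$ by $u_T$ and $E'$ by $3E'/4$. Each $v_t$ is obtained in this way:

——Solve every block problem to accuracy $\eta/2$ by Algorithm 2, with initial function $u_t$ and error bound $E'$.

——Restrict the results to the cells and subtract $\eta/2$.

By (16), Step 1 gives a subsolution, so (5) holds by comparison. By Theorem 1, (5) holds again after each run of Algorithm 1. Both $u_t$ and the exact block solutions lie between $u^*-E'$ and $u^*$, so the error bounds in the recursive calls are valid.

By an *evaluation of $L$* we mean the computation of $Lu$ on $\Omega$ for one grid function $u$. By an *operation* we mean a real arithmetic operation or a comparison. The parameters and the one-dimensional profiles of the barriers depend only on $n$ and the constants, and we regard them as given. We have the following

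**Theorem 2.** *Assume (H1) and (H2), and let $u^*$ be the solution of (1). There is a deterministic algorithm which, from any $u^0$ with the given outside values and any $\varepsilon\in(0,1)$, computes $\underline u$ and $\bar u$ such that*

$$L\underline u\leqslant0\leqslant L\bar u,\qquad \underline u\leqslant u^*\leqslant\bar u,\qquad \|\bar u-\underline u\|\leqslant\varepsilon\|u^0-u^*\|.$$

*It uses at most*

$$h^{-\frac{2d}{d+1}}\exp\big(C(\log\log n)^2\big)\log(2/\varepsilon)$$

*evaluations of $L$, and at most $N$ times as many further operations. The constant $C$ depends only on $d$, $\Sigma$ and $K$.*

*Proof.* Let $W(m)$ be the least number such that Algorithm 2, on any subdomain of size $m$, needs at most $W(m)\log(2/\varepsilon)$ evaluations of $L$ on that subdomain and at most $m^dW(m)\log(2/\varepsilon)$ operations. For $m<m_0$ we have $W(m)\leqslant C$.

Let $m\geqslant m_0$. Then Algorithm 1 is run at most $C\log m\,\log(2/\varepsilon)$ times. Each run has $T$ cycles. Each cycle solves at most $(2k)^d$ problems of size $2\ell$ to relative accuracy $\beta/(2k^2)$. The sets $B_j\cup\partial B_j$ with $j$ in one residue class modulo $3$ are pairwise disjoint. So the blocks of one class can be treated simultaneously, and one evaluation of $L$ serves them all. With Theorem 1 we get

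$$W(m)\leqslant C\log m\,\big(T\log k\cdot W(2\ell)+m\big).$$

Since $k\ell\leqslant2m$ and $\sigma\geqslant1$, the quotient $V(m)=W(m)/m^\sigma$ satisfies

$$V(m)\leqslant C(\log m)^3\big(V(2\ell)+1\big).$$

For $m_0$ large we have $2\ell\leqslant m^{1-c}$, so the recursion has at most $C\log\log n$ levels. Hence

$$W(m)\leqslant m^\sigma\exp\big(C(\log\log n)^2\big),\qquad m\leqslant\kappa n. \tag{17}$$

Next we pass from size $\kappa n$ to the whole domain. If $n$ is bounded by a constant, (4) suffices. Otherwise define $S$ on $Q=\Omega$ with $\ell=\lfloor\kappa n/2\rfloor$, and let $I=\lceil n/\ell\rceil+1\leqslant C$.

Suppose $\|u-u^*\|\leqslant1$. We claim that $|S^iu-u^*|\leqslant1-\gamma^i$ on every cell from which at most $i$ steps in the first coordinate direction lead to a cell disjoint from $\Omega$. This is clear for $i=0$. For the induction step put $f=1-|S^iu-u^*|\geqslant0$, which equals $1$ outside $\Omega$. By (7) we have $|S^{i+1}u-u^*|\leqslant1-Pf$ on $\Omega$, and Lemma 1(b) gives the claim for $i+1$.

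Thus $S^I$ reduces the error by the factor $1-\gamma^I$. Also $S$ is nonexpansive, by (7). If the current error bound is $E$, we perform each of these $I$ steps with Algorithm 2 to accuracy $\gamma^IE/(2I)$. The new error is then at most $(1-\gamma^I/2)E$, and the cost is bounded by a constant multiple of (17).

A computable first bound is $E_0=\|\psi\|\,\|Lu^0\|$, where $\psi$ is the barrier of $\Omega$. By (3) and (H1),

$$\|u^0-u^*\|\leqslant E_0\leqslant Cn^2\|u^0-u^*\|.$$

After $C\log(n/\varepsilon)$ repetitions we have an approximation $u$ with an error bound $E\leqslant c\varepsilon n^{-4}E_0$. By (16), the functions $u\mp C_1E\psi$ have the required properties. The additional factor $\log n$ is absorbed in the exponential. ∎

**Remark 3.** We can form $u\mp C_1E\psi$ after every repetition. The maximum of two subsolutions is a subsolution, and the minimum of two supersolutions is a supersolution. Taking running maxima and minima, we obtain two monotone sequences enclosing $u^*$, as in [1], now with the rate of Theorem 2.

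## §4. A Concrete Problem

Consider the Dirichlet problem for the Isaacs equation

$$\min_{\xi\in X}\max_{\upsilon\in Y}\Big\{-\operatorname{tr}\big(a^{\xi\upsilon}(x)D^2u\big)-b^{\xi\upsilon}(x)\cdot Du+c^{\xi\upsilon}(x)u-f^{\xi\upsilon}(x)\Big\}=0 \tag{18}$$

in a fixed Lipschitz domain $D\subset(0,1)^d$. The control sets $X$, $Y$ are finite, and

$$2I\leqslant a^{\xi\upsilon}\leqslant K_0I,\qquad |b^{\xi\upsilon}|\leqslant K_0,\qquad 0\leqslant c^{\xi\upsilon}\leqslant K_0,$$

where $I$ is now the identity matrix. No continuity in $x$ is required.

By the theorem of Motzkin and Wasow [19], there is a finite set of lattice vectors, depending only on $d$ and $K_0$, such that every symmetric matrix between $I$ and $K_0I$ is a nonnegative combination of the matrices $zz^T$. Apply this to $a^{\xi\upsilon}-I$. We obtain

$$a^{\xi\upsilon}=\frac12\sum_{z\in\Sigma}\mu_z^{\xi\upsilon}zz^T,\qquad 0\leqslant\mu_z^{\xi\upsilon}=\mu_{-z}^{\xi\upsilon}\leqslant dK_0,$$

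with $\mu_z^{\xi\upsilon}\geqslant1$ for unit vectors $z$.

Let $\Omega$ be the set of lattice points $x$ with $hx\in D$. Using upwind differences for the drift and multiplying by $h^2$, we get the scheme

$$Lu(x)=\min_\xi\max_\upsilon\big\{A^{\xi\upsilon}u(x)-h^2f^{\xi\upsilon}\big\}=0. \tag{19}$$

The coefficients of $A^{\xi\upsilon}$, evaluated at $hx$, are $a_0=h^2c^{\xi\upsilon}$, $a_z=\mu_z^{\xi\upsilon}+h(b^{\xi\upsilon}\cdot z)^+$ for unit vectors $z$, and $a_z=\mu_z^{\xi\upsilon}$ for the other $z$.

These operators are admissible for some $K$ depending on $d$ and $K_0$. At each point, $Lu-Lv$ lies between the least and the greatest of the numbers $A^{\xi\upsilon}(u-v)$. The conditions (2) are preserved under convex combinations, so (H1) holds. The exterior cone condition for $D$ gives (H2), after enlarging $K$. One evaluation of $L$ takes $O(|X||Y|N)$ operations. From Theorem 2 we therefore have

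**Theorem 3.** *Fix $d\geqslant2$, $D$, $K_0$ and the finite control sets. Given the coefficients of (19), the outside values and an initial function, the solution of (19) can be enclosed between a subsolution and a supersolution, to within $\varepsilon$ times the initial error, in*

$$N^{1+\frac2{d+1}+o(1)}\log(2/\varepsilon)$$

*operations, for every $\varepsilon\in(0,1)$. For $d=3$ this is $N^{3/2+o(1)}\log(2/\varepsilon)$.*

**Remark 4.** We may add to (18) a term which is nondecreasing and uniformly Lipschitz in $u$, and which can be evaluated in a bounded number of operations. The terms $e^u$ and $u^3$ of the test problems in [1] are of this kind after truncation outside an a priori bound for the solution. So Theorem 3 also covers those problems with the Laplacian replaced by any operator of the form (18).
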